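# How Much Robustness Can Augmentations Buy? A Covering Law at Every Error Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation is widely used to make models robust to shifts of their inputs. Existing guarantees mostly assume a perfect fit of the augmented data, or treat particular noises and norms. We determine how much robustness a label-preserving augmentation can guarantee, up to a factor polylogarithmic in the dimension $n$. The result holds for every norm constraining the shifts, every norm constraining the augmentation, and every augmented error $\varepsilon\le 1/100$. The achievable shift sets are those covered by $\varepsilon^{-1/2}$ translates of one ellipsoid, which is $\sqrt{\log(1/\varepsilon)}$ times the covariance ellipsoid of a label-preserving Gaussian. Training on a random covering center plus Gaussian noise attains this limit. No input-dependent augmentation, combined with any predictor making polynomially many model evaluations, improves the radius by more than $O(\log^3 n)$. The proof also shows that, under a covariance constraint, Gaussian noise is nearly the worst additive noise for every signal distribution.

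## 1 Introduction

A robust model keeps its predictions correct when its inputs are corrupted or attacked. Augmentation pursues this goal by training on perturbed copies of each input. The perturbations cannot be too large, since they must preserve the label. Which augmentation makes the best use of this budget, and which shifts does it protect against?

Yoo and Yoon (2025) give a sufficient condition, called proximal support (PSA): the augmentation has positive density on a ball around each input. They connect it to flat minima and then to robustness. Their argument needs the augmented risk to be exactly zero, because a region of positive density can have arbitrarily small mass. Randomized smoothing handles a nonzero error $\varepsilon$ for specific noises (Cohen, Rosenfeld, and Kolter 2019). Its general optimality theorem, due to Yang et al. (2020), concerns errors close to $1/2$, and its authors note that it does not cover other error levels. Well-trained models lie between these two extremes.

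We address the range between them in two parts. **i)** We introduce a covering condition and prove it sufficient for robustness (Theorem 1). Our main result is that it is also necessary, up to a polylogarithmic dilation, for all augmentations and all query-efficient predictors (Theorem 2). The same argument gives a worst-case noise inequality for mutual information (Theorem 3). **ii)** We evaluate the condition for $\ell_p$ shifts. We also show that a logarithmic loss and the dependence on the number of queries are both unavoidable.

## 2 Preliminaries

### 2.1 Basic Notations

Inputs lie in $\mathbb R^n$, with Euclidean norm $|\cdot|$ and unit ball $B$. The vector $G$ is standard Gaussian, with law $\mathcal N$. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, and we identify random vectors with their laws inside $D$. The measure $P+v$ is the translate of $P$ by $v$. A set is *$R$-separated* if its pairwise distances exceed $R$. The letters $c,C$ denote positive universal constants. Throughout,
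$$0<\varepsilon\le \tfrac1{100},\qquad q=\log(1/\varepsilon),\qquad \ell=\log(en).$$

Two origin-symmetric convex bodies specify the problem. The body $K$ describes the shifts. The body $L$ describes the perturbations that preserve labels, and $\|\cdot\|_L$ is its norm. We write $\kappa_L$ for the Gaussian K-convexity constant of this norm (Appendix A). It is $1$ for ellipsoids and at most $C\ell$ in general.

### 2.2 Data Augmentation and Model Robustness

A *model* is a Borel map $f$ from $\mathbb R^n$ to a finite label set containing $0$ and $1$. A *label-preserving augmentation* is a Markov kernel $\mathcal A$ with $\mathcal A(x)\in x+L$ almost surely. It may depend on $x$ in any measurable way. The model *$\varepsilon$-fits* $(x,y)$ if
$$\Pr[f(\mathcal A(x))\ne y]\le\varepsilon .$$

An *$m$-query predictor* is a measurable randomized procedure that receives a test input, evaluates $f$ at up to $m$ adaptively chosen points, and returns a label. Examples include $f$ itself, test-time augmentation with voting, and denoising followed by $f$. For $m=\infty$ we allow arbitrary access to $f$.

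**Definition 1 (Guaranteed radius).** An augmentation and a predictor *guarantee* $K$ at error $\varepsilon$ if the following holds for every model $f$ and every $(x,y)$ that $f$ $\varepsilon$-fits: for each $v\in K$, the predictor returns $y$ at $x+v$ with probability at least $2/3$. Let $r_m(\varepsilon)$ be the supremum of those $r$ for which some label-preserving augmentation and some $m$-query predictor guarantee $rK$.

## 3 Which Shifts Can Augmentations Protect Against?

### 3.1 From Coverings to Robustness

**Condition (Gaussian Cover, GC).** We have $K\subseteq L$, and there is a matrix $T$ with $\mathbb E\|TG\|_L\le1$ such that at most $\varepsilon^{-1/2}$ translates of $\sqrt q\,TB$ cover $K$.

Let $\rho(\varepsilon)$ be the supremum of those $r$ for which $rK$ satisfies GC. Given a cover, we pick a point $c_i\in K$ in each translate that meets $K$, and call these points *anchors*.

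**Theorem 1 (Sufficiency).** *Suppose that $K$ satisfies GC. Let $Z=TG/20$ and let $c_J$ be an independent uniformly random anchor. Then*
$$\mathcal A(x)=x+c_J/400+Z\,\mathbf 1\{\|Z\|_L\le 1/2\}$$
*is label-preserving. Together with the predictor $x'\mapsto f(x'+Z)$, it guarantees $K/400$ at error $\varepsilon$.*

*Proof.* See Appendix B.1.

**Remark 1.1 (Risk under distribution shift).** Let $f$ have augmented risk $\tilde{\mathcal E}$ on a source distribution. Form a target distribution by moving each input arbitrarily within $K/400$. By the Markov and Hoeffding inequalities, a majority vote over $m$ evaluations has target risk at most $\tilde{\mathcal E}/\varepsilon+e^{-m/18}$. The source and target may have disjoint supports.

**Remark 1.2 (Flatness of the smoothed model).** Let $f(x)=g(Wx+b)$ $\varepsilon$-fit $(x,y)$. If $(W'-W)x+b'-b\in WK/400$, then $g(W'x+b'+WZ)=f(x+v+Z)$ for some $v\in K/400$. The majority label is therefore correct on this whole set of first-layer parameters. This is an exact instance of the input–parameter duality of Yoo and Yoon, at nonzero error.

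### 3.2 From Robustness to Coverings

The construction above uses one fixed Gaussian and ignores the input. Our main theorem shows that more elaborate schemes gain little.

**Theorem 2 (Covering law).** *For all $n,K,L$, all $\varepsilon\le1/100$ and all $1\le m\le\infty$,*
$$\frac{\rho(\varepsilon)}{400}\ \le\ r_m(\varepsilon)\ \le\ C\,\kappa_L\,\ell\,\Big(\ell+\sqrt{\min\{\log m,\,q\}}\Big)\,\rho(\varepsilon).$$
*In particular, if $m\le n^{\log n}$, then $r_m(\varepsilon)$ and $\rho(\varepsilon)$ agree within a factor $C\ell^3$. The factor is $C\ell^2$ when $L$ is an ellipsoid.*

*Proof.* See Appendix B.3.

**Remark 2.1 (A smaller error buys two things).** The ellipsoid grows like $\sqrt{\log(1/\varepsilon)}$, as in Gaussian smoothing. The number of ellipsoids grows like a power of $1/\varepsilon$. For query-efficient predictors these two effects account for the optimal radius, up to a factor that does not depend on $\varepsilon$.

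The proof first extracts from any successful scheme a probability measure $P$ that nearly absorbs each shift. To express this, put
$$\mathcal K_s(P)=\{v:\ \text{some random vector }X\text{ has } D(X\|P)\le4\text{ and }D(X+v\|P)\le s\}.$$
This $P$ may be discrete or far from log-concave. We couple it to a Gaussian by entropic optimal transport. The transport potential is convex, and its Hessian is close to the identity on average. Yet it grows at most linearly along shifts in $\mathcal K_s(P)$. We show that there cannot be many well-separated directions of such slow growth.

### 3.3 Gaussian Noise Is Nearly Worst for Every Signal

Under a covariance constraint, Gaussian noise is the worst additive noise when the signal is Gaussian. This fails for other signals, but our method shows that it holds approximately for all of them.

**Theorem 3 (Worst-case noise).** *Let $V$ and $X$ be independent random vectors in $\mathbb R^n$ with $\operatorname{Cov}X\preceq I_n$. Then*
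$$I(V;V+G)\ \le\ C\ell^2\,\big(I(V;V+X)+1\big).$$

*Proof.* See Appendix B.4.

## 4 Examination on Specific Shifts and Tightness

### 4.1 Shifts in $\ell_p$

Take $L=\gamma B$, the ball in the PSA condition, and let $K$ be the unit $\ell_p$ ball. Put $\sigma=\gamma/\sqrt n$ and assume $q\le n$. Appendix C.1 shows that $c\,\Theta/\sqrt\ell\le\rho(\varepsilon)\le C\,\Theta$, with $\Theta$ as follows.

| Shifts | Radius $\Theta$ | Value of $q$ at which $\Theta K$ reaches the boundary of $L$ |
|---|---|---|
| $1\le p\le2$ | $\min\{\gamma,\ \sigma q^{1/p}\}$ | $n^{p/2}$ |
| $2\le p\le\infty$ | $\sigma\sqrt q\,n^{1/p-1/2}$ | $n$ |

By Theorem 2, these radii are optimal up to logarithmic factors for query-efficient predictors. In particular, protecting the whole PSA ball requires an augmented error of at most $\exp(-n/\operatorname{polylog}n)$.

The anchors matter. Training and testing with $\sigma G$ alone certifies an $\ell_1$ radius of order $\sigma\sqrt q$, whereas the optimum is about $\sigma q$ for $q\le\sqrt n$.

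### 4.2 Tightness

**Proposition 1.**

1. *For $n=d^2$, $m=16^d$ and $\varepsilon=e^{-12d}$, there are a body $K$ and a ball $L$ with $r_m(\varepsilon)\ge c\sqrt{\log m}\,\rho(\varepsilon)$.*
2. *For $K=B$, $L=[-1,1]^n$ and $\varepsilon=1/100$, we have $r_1(\varepsilon)\ge c\sqrt\ell\,\rho(\varepsilon)$.*
3. *The factor $\ell^2$ in Theorem 3 cannot be replaced by $o(\log n/\log\log n)$.*

*Proof.* See Appendix C.2.

## 5 Discussion and Future Work

Our contributions are as follows.

- We give a condition that is both sufficient and, up to a polylogarithmic dilation, necessary for augmentation to guarantee robustness. To our knowledge, it is the first to cover all pairs of norms and all small error levels.
- We quantify the value of test-time computation. Up to logarithms in $n$, using $m$ evaluations improves the radius by at most $\sqrt{\log m}$, and this gain can occur.
- We extend the worst-case property of Gaussian noise, in approximate form, to arbitrary signals.

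Several limitations remain. The worst gap in Theorem 2 for query-efficient predictors lies between $\sqrt{\log n}$ and $\log^3n$, and we do not determine it. The universal constants in the converse are large. We give no algorithm for finding the best cover for general bodies. Finally, the converse concerns guarantees that hold for all models and all inputs. Assumptions on the architecture or the data may allow more.

## 6 Related Works

### 6.1 Augmentations and Model Robustness

Yoo and Yoon (2025) ask for a general condition under which label-preserving augmentation gives robustness. Rajput et al. (2019) study how many augmented samples force a positive margin.

Certificates from noise go back to Lécuyer et al. (2019) and Cohen, Rosenfeld, and Kolter (2019), and Theorem 1 uses their change-of-measure idea. Salman et al. (2019) train on adversarial shifts plus Gaussian noise, which resembles our augmentation. Yang et al. (2020) give certificates for many noise families. They, Blum et al. (2020) and Kumar et al. (2020) also prove limits on smoothing, notably for $\ell_p$ with $p>2$. These results address particular geometries or give one-sided bounds. Theorem 2 is two-sided for each instance and covers adaptive predictors.

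### 6.2 Optimal Noise

For infinitesimal shifts, noise supported in a convex body is governed by Fisher information and Dirichlet eigenvalues (Smirnov and Vershynin 2026; Colbrook and Stepaniants 2026). Near-optimality of a single ellipsoid is known in differential privacy (Nikolov, Talwar, and Zhang 2013) and in vector balancing (Dadush et al. 2018). These are analogues of the constant-error case. At small errors one ellipsoid no longer suffices, as Section 4.1 shows. Worst-case noise was studied for Gaussian signals by Diggavi and Cover (2001) and for binary signals by Shamai and Verdú (1992).

### 6.3 Other Related Works

Chewi and Pooladian (2023) apply covariance inequalities to entropic transport potentials, and we use this idea. Lemma 1 adapts the martingale comparison method of Eldan and Lehec (2014). Related Gaussian estimates appear in Bizeul and Klartag (2025), Paouris and Pathak (2026), and arXiv:2612.43060. Our conditional Gaussian measures were inspired by the use of Voronoi cells in the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2017).

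## 7 Conclusion

Up to logarithmic factors, a covering number determines the robustness that augmentation can guarantee with a query-efficient predictor. Training on random anchors with Gaussian noise, and predicting with the same noise, is nearly optimal for every pair of norms and every small error level.

---

## A. Supplementary Materials

Appendix B proves the theorems and Appendix C treats the examples. We use the following known results.

**Entropic transport** (Nutz 2022, with cost $|z-\xi|^2/2$). Let $Z$ have a compactly supported law $P$. Exactly one coupling of $Z$ with $\Xi\sim\mathcal N$ attains
$$\mathcal F(Z)=\max\big\{\mathbb E\langle Z,\Xi\rangle-I(Z;\Xi)\big\}.$$
Its density with respect to $P\otimes\mathcal N$ has the form $\exp(\langle z,\xi\rangle-\Psi(z)-\Phi(\xi))$. We write $S(P)=\mathbb E\,Z\Xi^\top$ for this coupling.

**Contraction** (Caffarelli 2000). A probability measure with a log-concave density with respect to $\mathcal N$ is the law of $F(G)$, where $F$ is the gradient of a convex function and is 1-Lipschitz. Thus $0\preceq\nabla F\preceq I_n$ almost everywhere.

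**K-convexity** (Pisier 1989, Chapter 2). Let $\kappa_L$ be the least constant such that every square-integrable $\varphi:\mathbb R^n\to\mathbb R^n$, with $M=\mathbb E\,\varphi(G)G^\top$, satisfies
$$\mathbb E\|MG\|_L^2\le\kappa_L^2\,\mathbb E\|\varphi(G)\|_L^2.$$
Then $1\le\kappa_L\le C\ell$.

**Sudakov's inequality.** If $v_1,\dots,v_N$ are $R$-separated, then $\mathbb E\max_i\langle G,v_i\rangle\ge cR\sqrt{\log N}$.

We also use the Gaussian Poincaré, Cramér–Rao and Donsker–Varadhan inequalities. Data processing for the indicator of a set $E$ gives
$$D(Y\|P)\le s\ \text{ and }\ \Pr[Y\in E]\ge\tfrac12\quad\Longrightarrow\quad P(E)\ge e^{-2s-2}.\tag{1}$$

## B. Proofs on Theorems

### B.1 Proof on Theorem 1

The perturbation has $L$-norm at most $1/400+1/2$, so it preserves labels. Suppose that $f$ $\varepsilon$-fits $(x,y)$, and let
$$E_i=\{z:\ \|z\|_L\le\tfrac12,\ f(x+c_i/400+z)\ne y\}.$$
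There are at most $\varepsilon^{-1/2}$ anchors, so $\Pr[Z\in E_i]\le\sqrt\varepsilon$ for every $i$.

Write $v\in K$ as $c_i+Th$ with $|h|\le2\sqrt q$. At the input $x+v/400$, the predictor evaluates $f$ at $x+c_i/400+Z'$, where $Z'=T(G+h/20)/20$. We have $|h/20|^2\le q/100$. Hölder's inequality with exponents $10/9$ and $10$, applied to the Gaussian likelihood ratio, gives
$$\Pr[Z'\in E_i]\le\varepsilon^{0.45}\exp\big(\tfrac92|h/20|^2\big)\le\varepsilon^{0.405}<0.16.$$
Also $\|Z'-Z\|_L=\|v-c_i\|_L/400\le1/200$. Markov's inequality then gives $\Pr[\|Z'\|_L>1/2]<0.11$. The total failure probability is below $1/3$. ∎

### B.2 Packing the Shifts That a Measure Absorbs

This subsection contains the main step for Theorems 2 and 3.

**Lemma 1.** *Let $F$ be a 1-Lipschitz gradient of a convex function, and let $M=\mathbb E\nabla F(G)$. Let $h$ be a maximum of finitely many linear functionals. For $0<t\le1/2$,*
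$$\mathbb Eh(MG)\le\sqrt{2/t}\ \mathbb Eh\big(F(G)-\mathbb EF(G)\big)+\sqrt{8t\ell}\ \mathbb Eh(G).$$

*Proof.* Let $W$ be a Brownian motion and put $\Gamma_u=\mathbb E[\nabla F(W_1)\mid W_u]$. Then
$$N_u:=\mathbb E[F(W_1)\mid W_u]-\mathbb EF(W_1)=\int_0^u\Gamma\,dW.$$
The process $\Gamma$ is a symmetric matrix martingale starting at $M$. It satisfies $d\Gamma=\sum_kH_k\,dW^k$, where
$$H_k=(1-u)^{-1/2}\,\mathbb E_G\big[\nabla F(W_u+\sqrt{1-u}\,G)\,G_k\big].$$
For $u\le1/2$, Bessel's inequality gives $\sum_k|H_kw|^2\le2|w|^2$ for all $w$. Hence $\sum_kH_k^2\preceq2I_n$.

For symmetric matrices, the second derivative of $\operatorname{tr}e^Y$ in a direction $H$ is at most $\operatorname{tr}(H^2e^Y)$. Itô's formula therefore gives $\mathbb E\operatorname{tr}e^{\lambda(\Gamma_u-M)}\le ne^{\lambda^2u}$ for all real $\lambda$. So $\beta_u=\|\Gamma_u-M\|_{\rm op}$ satisfies
$$\Pr[\beta_u>r]\le2ne^{-r^2/(4u)},\qquad \mathbb E\beta_u^2\le8u\ell.$$

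Let $W'$ be an independent Brownian motion and put $U_u=N_u+\int_0^u\beta\,dW'$. Its diffusion matrix is $\Gamma_u^2+\beta_u^2I_n$. This dominates $M^2/2$, because $|Mw|^2\le2|\Gamma_uw|^2+2\beta_u^2|w|^2$.

For smooth convex $\varphi$ with bounded first and second derivatives, apply Itô's formula along $U$ to
$$(u,\xi)\mapsto\mathbb E\varphi\big(\xi+\sqrt{(t-u)/2}\,MG\big).$$
The drift is nonnegative, so $\mathbb E\varphi(U_t)\ge\mathbb E\varphi(\sqrt{t/2}\,MG)$. The same holds for $h$, which is a uniform limit of such functions.

Given $W$, the vector $\int_0^t\beta\,dW'$ is Gaussian with covariance $(\int_0^t\beta^2)I_n$. By subadditivity of $h$ and Jensen's inequality,
$$\sqrt{t/2}\ \mathbb Eh(MG)\le\mathbb Eh(U_t)\le\mathbb Eh(N_1)+2t\sqrt\ell\ \mathbb Eh(G).\qquad∎$$

We also record a lower bound on $\mathcal F$. Fix a unit vector $u$ and a median $b$ of $\langle Z,u\rangle$. Let $\tau$ be the sign of $\langle Z,u\rangle-b$, with ties broken at random so that $\tau$ is unbiased. Form $\Xi$ from an independent Gaussian by giving its $u$-component the sign $\tau$. Then $I(Z;\Xi)\le\log2$, so
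$$\mathcal F(Z)\ge\sqrt{2/\pi}\ \mathbb E|\langle Z,u\rangle-b|-\log2.\tag{2}$$

**Proposition 2.** *There are universal constants $\delta\in(0,1)$ and $C$ with the following property. Let $P$ be compactly supported. Then $S(P)$ is symmetric, and if $S(P)\preceq\delta I_n$, the following hold for all $s\ge4$.*

*(a) $\mathcal K_8(P)\subseteq CB$.*

*(b) For $R\ge C\ell\sqrt s$, every $R/2$-separated subset of $\mathcal K_s(P)\cap RB$ has at most $e^{C\ell s}$ points.*

*(c) Every $Cn^2$-separated subset of $\mathcal K_s(P)$ has at most $e^{2s+2}$ points.*

*Proof.* **Step 1: the potentials.** Let $(Z,\Xi)$ be the optimal coupling. The marginal constraints allow us to take
$$\Phi(\xi)=\log\int e^{\langle z,\xi\rangle-\Psi(z)}\,dP(z),\qquad \Psi(x)=\log\int e^{\langle x,\xi\rangle-\Phi(\xi)}\,d\mathcal N(\xi).$$
Since $P$ has compact support, $\Phi$ is smooth and convex, with bounded first and second derivatives. Hence $\Psi$ is finite, smooth and convex on all of $\mathbb R^n$. Define the probability measures
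$$d\mu_x(\xi)=e^{\langle x,\xi\rangle-\Psi(x)-\Phi(\xi)}\,d\mathcal N(\xi).$$
The mean of $\mu_x$ is $\nabla\Psi(x)$, and $\mu_Z$ is the law of $\Xi$ given $Z$. Likewise $\nabla\Phi(\Xi)=\mathbb E[Z\mid\Xi]$. Gaussian integration by parts gives $S(P)=\mathbb E\nabla^2\Phi(\Xi)$, which is symmetric.

Put $\Delta_x=I_n-\operatorname{Cov}\mu_x$. By the Cramér–Rao inequality,
$$\operatorname{Cov}\mu_x\succeq\Big(I_n+\int\nabla^2\Phi\,d\mu_x\Big)^{-1}\succeq I_n-\int\nabla^2\Phi\,d\mu_x.$$
Averaging gives
$$\mathbb E\Delta_Z\preceq\delta I_n.\tag{3}$$

By Caffarelli's theorem, $\mu_x$ is the law of $F_x(G)$ with $0\preceq\nabla F_x\preceq I_n$. Let $M_x=\mathbb E\nabla F_x(G)$. The Gaussian Poincaré inequality gives $\operatorname{Cov}\mu_x\preceq\mathbb E(\nabla F_x)^2\preceq M_x$. Thus $\Delta_x\succeq0$, and
$$\mathbb E|(I_n-\nabla F_x(G))v|^2\le\langle(I_n-M_x)v,v\rangle\le\langle\Delta_xv,v\rangle.\tag{4}$$

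**Step 2: slow growth along absorbed shifts.** Define
$$\Lambda_x(v)=\log\int e^{\langle\xi-\nabla\Psi(x),v\rangle}\,d\mu_x(\xi)=\Psi(x+v)-\Psi(x)-\langle\nabla\Psi(x),v\rangle.$$
Convexity gives $0\le\Lambda_x(v)\le\langle\nabla\Psi(x+v)-\nabla\Psi(x),v\rangle$.

Since $\nabla\Psi(Z)=\mathbb E[\Xi\mid Z]$, we have $\mathbb Ee^{\langle\nabla\Psi(Z),w\rangle}\le e^{|w|^2/2}$ for all $w$. The Donsker–Varadhan inequality then gives, for every $Y$ with $D(Y\|P)<\infty$,
$$|\mathbb E\langle\nabla\Psi(Y),v\rangle|\le\sqrt{2D(Y\|P)}\,|v|.$$
Let $X$ witness that $v\in\mathcal K_s(P)$. Taking $Y=X$ and $Y=X+v$ yields
$$\mathbb E\Lambda_X(v)\le(\sqrt8+\sqrt{2s})|v|\le3\sqrt s\,|v|.\tag{5}$$

Put $\eta^2=\frac12\Pr[G_1\ge19]$ and $\delta=\eta^2e^{-10}/2$. Call $x$ *good for $v$* if
$$\Lambda_x(v)\le6\sqrt s\,|v|\qquad\text{and}\qquad\langle\Delta_xv,v\rangle\le\eta^2|v|^2.$$
By (5), the first inequality holds at $X$ with probability at least $1/2$. By (1), it holds on a set of $P$-measure at least $e^{-10}$. By (3), the second fails on a set of $P$-measure at most $e^{-10}/2$. Therefore
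$$P\{x:\ x\text{ is good for }v\}\ge e^{-11}\qquad\text{for every }v\in\mathcal K_s(P).\tag{6}$$

**Step 3: proof of (a).** Let $s=8$, let $x$ be good for $v\ne0$, and put $u=v/|v|$. By (4) and the Poincaré inequality, $\operatorname{Var}\langle F_x(G)-G,u\rangle\le\eta^2$. Chebyshev's inequality gives
$$\Pr\big[\langle F_x(G)-\mathbb EF_x(G),u\rangle\ge18\big]\ge2\eta^2-\eta^2.$$
Hence $18|v|+\log\eta^2\le\Lambda_x(v)\le17|v|$, and so $|v|\le\log\eta^{-2}$.

**Step 4: proof of (b).** Suppose that an $R/2$-separated subset of $\mathcal K_s(P)\cap RB$ has at least $e^{11}N$ points. By (6), a single $x$ is good for $N$ of them, say $v_1,\dots,v_N$. Put $p=\log N$ and $h(\xi)=\max_i\langle\xi,v_i\rangle$.

By (4), $|M_xv_i-v_i|\le\eta R$. The points $M_xv_i$ are therefore $R/4$-separated, and Sudakov's inequality gives $\mathbb Eh(M_xG)\ge cR\sqrt p$. In the other direction, $\mathbb Eh(G)\le R\sqrt{2p}$ and
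$$\mathbb Eh\big(F_x(G)-\mathbb EF_x(G)\big)\le\log\sum_ie^{\Lambda_x(v_i)}\le p+6R\sqrt s.$$
Apply Lemma 1 with $t$ a small constant multiple of $1/\ell$, so that its last term is at most $cR\sqrt p/2$. For a universal $C_1\ge1$ we obtain
$$R\sqrt p\le C_1\sqrt\ell\,(p+R\sqrt s).$$
Choose the integer $N$ so that $4C_1^2\ell s\le p\le4C_1^2\ell s+1$. The last inequality then forces $R\le2C_1\sqrt{\ell p}\le5C_1^2\ell\sqrt s$. For larger $R$, the set has fewer than $e^{11}N\le e^{C\ell s}$ points.

**Step 5: proof of (c).** We have $\mathcal F(Z)\le\operatorname{tr}S(P)\le n$. Applying (2) to each coordinate gives $\mathbb E|Z-z_0|\le3n^2$, where $z_0$ is a vector of medians. With $R_1=4e^{10}n^2$, the complement of $z_0+R_1B$ has $P$-measure less than $e^{-10}$.

By (1), a witness $X$ for $v\in\mathcal K_s(P)$ lies in this ball with probability at least $1/2$. Applying (1) to $X+v$ gives $P(z_0+v+R_1B)\ge e^{-2s-2}$. These balls are disjoint when the points $v$ are $2R_1$-separated. ∎

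We will pass from local packings to a covering by repeated halving. Suppose that a set $\mathcal K$ is covered by $N_0$ balls of radius $R_1$ centered in $\mathcal K$. Suppose also that for all $v_0\in\mathcal K$ and $R_0\le R\le R_1/2$, every $R$-separated subset of $\mathcal K\cap(v_0+2RB)$ has at most $N_1$ points. Taking maximal separated subsets at successive scales shows that
$$\mathcal K\text{ is covered by at most }N_0N_1^{\max\{0,\,\log_2(R_1/R_0)\}}\text{ balls of radius }2R_0.\tag{7}$$

### B.3 Proof on Theorem 2

The lower bound is Theorem 1. For the upper bound, rescale $K$ and suppose that an augmentation and an $m$-query predictor guarantee it. Put
$$\theta=\max\{\varepsilon,1/(3m)\},\qquad a=\log(2/\theta).$$

**Lemma 2.** *We have $K\subseteq2L$. There are probability measures $P_0$, $P_1$ and $(\pi_v)_{v\in K}$, with $P_1$ supported on $L$, such that*
$$\pi_v\le e^aP_0\qquad\text{and}\qquad\pi_v+v\le e^{a+q}P_1.$$

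*Proof.* Let $A_x$ be the law of $\mathcal A(x)$, and let $\wedge$ denote the minimum of two measures. We first find a Markov kernel $Q$ such that
$$\omega_{x,v}=Q_{x+v}\wedge(A_x/\varepsilon)$$
has mass at least $\theta$ for all $x$ and all $v\in K$.

Suppose that $A_x\wedge A_{x+v}$ has mass at most $\varepsilon$. Comparing the two densities gives a model that $\varepsilon$-fits both $(x,0)$ and $(x+v,1)$. At $x+v$ the predictor would then return each label with probability at least $2/3$, which is impossible. So the mass exceeds $\varepsilon$. This proves $v\in2L$, and shows that $Q=A$ works when $\theta=\varepsilon$.

Now let $\theta=1/(3m)$. We may assume that the predictor makes exactly $m$ queries. Let $Q_{x'}$ be the law of a uniformly chosen query when it runs at $x'$ on the constant model $0$. Let $E$ be the set where the density of $Q_{x+v}$ exceeds that of $A_x/\varepsilon$. Then $A_x(E)\le\varepsilon$, so the model $\mathbf 1_{E^c}$ $\varepsilon$-fits $(x,1)$.

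Run the predictor at $x+v$ on these two models with the same randomness. The outputs differ with probability at least $1/3$. When they differ, the run on the constant model has queried a point of $E^c$. Hence $\omega_{x,v}$ has mass at least $Q_{x+v}(E^c)\ge1/(3m)$.

To remove the dependence on $x$, take a probability density $w(x)\propto e^{-\lambda|x|}$. Choose $\lambda$ so small that $w(x)\le2w(x+v)$ for all $v\in K$. Set
$$P_0=\int(Q_x-x)\,w(x)\,dx,\qquad P_1=\int(A_x-x)\,w(x)\,dx,$$
and let $\pi_v$ be the normalization of $\int(\omega_{x,v}-x-v)\,w(x)\,dx$. Then $\pi_v\le2P_0/\theta$ and $\pi_v+v\le P_1/(\theta\varepsilon)$. ∎

Convexity of $K$ lets us divide both exponents by shrinking the shifts.

**Lemma 3.** *For each integer $k\ge a$, there is a probability measure $P$ on $3L$, not supported on a hyperplane, such that $K/k\subseteq\mathcal K_s(P)$ with $s=4(1+q/k)$.*

*Proof.* Put $b=1+q/k$. For probability measures $Q_0,Q_1$ on $3L$, define
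$$\phi_v(Q_0,Q_1)=\min_X\Big\{D(X\|Q_0)+\tfrac1bD(X+v/k\,\|\,Q_1)\Big\},$$
where $X$ ranges over laws on $3L$. Relative entropy is jointly convex and weakly lower semicontinuous, and the laws on $3L$ form a compact set. So the minimum is attained, and $\phi_v$ is convex and lower semicontinuous, with values in $[0,\infty]$.

Let $\nu$ be a finitely supported law on $K$. Draw $V_1,\dots,V_k$ independently from $\nu$, and let $\bar V\in K$ be their average. Given them, draw $Z_0$ from $\pi_{\bar V}$, and put $Z_j=Z_0+(V_1+\dots+V_j)/k$. Then $Z_k\in L$, so every $Z_j$ lies in $L+K\subseteq3L$. The chain rule, independence and Lemma 2 give
$$\sum_jI(V_j;Z_{j-1})\le\sum_jI(V_j;Z_0,V_{<j})=I(V_{1:k};Z_0)\le a,$$
$$\sum_jI(V_j;Z_j)\le\sum_jI(V_j;Z_k,V_{>j})=I(V_{1:k};Z_k)\le a+q.$$
Thus some $j$ has $I(V_j;Z_{j-1})+I(V_j;Z_j)/b\le2$. Take $Q_0,Q_1$ to be the laws of $Z_{j-1},Z_j$, and take $X$ to be $Z_{j-1}$ conditioned on $V_j=v$. This shows that $\int\phi_v(Q_0,Q_1)\,d\nu(v)\le2$.

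We next obtain one pair that works for every $v$. For a finite set $\mathcal V\subset K$, consider the vectors in $\mathbb R^{\mathcal V}$ that dominate $(\phi_v(Q_0,Q_1))_{v\in\mathcal V}$ for some pair. They form a nonempty, closed, convex and upward closed set of nonnegative vectors. If this set omitted $(2,\dots,2)$, strict separation would give a law $\nu$ contradicting the previous paragraph, after a small perturbation giving $\nu$ full support. Compactness now yields a pair with $\phi_v(Q_0,Q_1)\le2$ for all $v\in K$.

Let $P$ be the average of $Q_0$, $Q_1$ and the uniform law on $L$. For each $v$, the minimizing $X$ satisfies $D(X\|P)\le2+\log3\le4$ and $D(X+v/k\,\|\,P)\le2b+\log3\le4b$. ∎

**Lemma 4.** *Let $Z\in3L$ be a random vector not supported on a hyperplane, and let $\delta>0$. There is an invertible matrix $A$ such that*
$$S(\operatorname{law}AZ)=\delta I_n\qquad\text{and}\qquad\mathbb E\|A^{-1}G\|_L\le3\kappa_L/\delta.$$

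*Proof.* Let $H(A)$ be the supremum of $\mathbb E\langle AZ,\Xi\rangle-I(Z;\Xi)$ over couplings. This function is finite, convex and nonnegative, and it equals $\mathcal F(AZ)$ for invertible $A$. By (2), $H(A)\ge c_Z\|A\|_{\rm op}-\log2$ for some $c_Z>0$. Hence $H(A)-\delta\log|\det A|$ attains its minimum at an invertible matrix. Replacing $Z$ and $L$ by their images, we may assume that this matrix is $I_n$.

Fix a matrix $U$, and let $\Pi_t$ be the optimal coupling for $I_n+tU$. For small $t>0$,
$$\delta\log\det(I_n+tU)\le H(I_n+tU)-H(I_n)\le t\,\mathbb E_{\Pi_t}\langle UZ,\Xi\rangle.$$
The couplings form a weakly compact set. On it, $\mathbb E\,Z\Xi^\top$ is continuous and mutual information is lower semicontinuous. Uniqueness of the optimizer therefore gives $\Pi_t\to\Pi_0$ as $t\downarrow0$. It follows that $\operatorname{tr}(US)\ge\delta\operatorname{tr}U$ for every $U$, so $S=\delta I_n$.

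The function $\varphi(\xi)=\mathbb E[Z\mid\Xi=\xi]$ takes values in $3L$ and satisfies $\mathbb E\,\varphi(G)G^\top=\delta I_n$. K-convexity gives $\delta\,\mathbb E\|G\|_L\le3\kappa_L$. ∎

**Completion of the proof.** Let $k=\lceil a+C_2\ell^2\rceil$, where $C_2$ is a large universal constant. Take $P$ and $s$ from Lemma 3. Take $A$ from Lemma 4, with $\delta$ from Proposition 2. Let $P'$ be the image of $P$ under $A$, and put $K'=AK/k$. Then $K'\subseteq\mathcal K_s(P')$, and Proposition 2 applies to $P'$. We claim that
$$AK\text{ is covered by at most }e^{q/2}\text{ balls of radius }C\ell\sqrt{kq}.\tag{8}$$

If $q\le k$, then $s\le8$, and part (a) gives $AK\subseteq CkB$. Since $a\le q+1$, we have $k\le Cq\ell^2$. So (8) holds with one ball.

If $q>k$, then $s\le8q/k$. For $v_0\in K'$, the map $v\mapsto(v-v_0)/2$ sends $K'$ into itself. It turns an $R$-separated subset of $K'\cap(v_0+2RB)$ into an $R/2$-separated subset of $K'\cap RB$. Parts (b) and (c), together with (7), therefore cover $K'$ by at most $e^{C\ell^2s}$ balls of radius $C\ell\sqrt s$. For large $C_2$ we have $C\ell^2s\le q/2$, which proves (8).

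Now put $T=\delta A^{-1}/(3\kappa_L)$, so that $\mathbb E\|TG\|_L\le1$. By (8) and $K\subseteq2L$, the body $K/(C\kappa_L\ell\sqrt k)$ satisfies GC. Finally, $\sqrt k\le C(\ell+\sqrt{\min\{\log m,q\}})$. ∎

### B.4 Proof on Theorem 3

We may assume that $\mathbb EX=0$ and $I(V;V+X)<\infty$. Let $Q$ be the law of $V+X$ and put $d(v)=D(X+v\|Q)$. Then $\mathbb Ed(V)=I(V;V+X)$. For integers $j\ge1$, let $\mathcal V_j=\{v:d(v)\le j\}$. We first cover $\mathcal V_j$.

Let $X'$ be $X$ conditioned on $|X|\le2\sqrt n$, an event of probability at least $3/4$. Then $\mathbb EX'X'^\top\preceq\frac43I_n$. Using $u\log u\ge-1/e$, for $v\in\mathcal V_j$ we get
$$D(X'+v\|Q)\le\tfrac43(j+1/e)+\log\tfrac43\le3j.$$
Hence $Q(v+2\sqrt nB)\ge e^{-3j}$. So $\mathcal V_j$ is covered by at most $e^{3j}$ balls of radius $4\sqrt n$ centered in $\mathcal V_j$.

Fix any $v_0\in\mathcal V_j$. Let $Q'$ be $Q-v_0$ conditioned on $6\sqrt nB$, and put
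$$P=\Big(1-\frac1{54n}\Big)\operatorname{law}(X')+\frac1{54n}\,Q'.$$
If $v\in\mathcal V_j$ and $|v-v_0|\le4\sqrt n$, then $X'$ witnesses $v-v_0\in\mathcal K_s(P)$ with $s=3j+\log(54n)$.

The second moment matrix of $P$ is at most $2I_n$. By the Cauchy–Schwarz inequality, the dilate of $P$ by $\delta/2$ has $S\preceq\delta I_n$. Proposition 2(b) thus bounds the local packings around every $v_0$. By (7), $\mathcal V_j$ is covered by at most $\exp(C\ell^2(j+\ell))$ balls of radius $C\ell\sqrt{j+\ell}$.

Let $J=\max\{1,\lceil d(V)\rceil\}$, and let $\hat V$ be the center of the first ball containing $V$ in the cover of $\mathcal V_J$. The Shannon entropy of $J$ is at most $\mathbb EJ$. Consequently
$$I(V;V+G)\le H(J,\hat V)+\tfrac12\mathbb E|V-\hat V|^2\le C\ell^2\big(I(V;V+X)+\ell\big).$$
Apply this inequality to $\lceil\ell\rceil$ independent copies of $(V,X)$. Both mutual informations are multiplied by $\lceil\ell\rceil$, while $\ell$ at most doubles. Dividing by $\lceil\ell\rceil$ proves the theorem. ∎

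## C. Details of the Examples

### C.1 Shifts in $\ell_p$

**Upper bounds.** If $\mathbb E|TG|\le\gamma$, then $\|T\|_{\rm HS}\le2\gamma$. Let $\Pi$ project onto the $k$ coordinates in which $T$ has the shortest rows. Then $\|\Pi T\|_{\rm HS}^2\le4k\sigma^2$. By the AM–GM inequality, $\Pi TB$ has volume at most that of a $k$-dimensional ball of radius $2\sigma$.

The projection of $rK$ contains $rk^{-1/p}[-1,1]^k$. Comparing volumes in GC gives
$$r\,k^{1/2-1/p}\le Ce^{q/(2k)}\sigma\sqrt q.$$
Take $k=n$ for $p\ge2$. For $p\le2$, take $k=\lceil q\rceil$ and also use $rK\subseteq L$.

**Lower bounds.** Take $T=\sigma I_n$. For $p\ge2$, one ball suffices. For $p\le2$, let $j=\lfloor q/(4\ell)\rfloor$. If $j=0$, one ball gives $r=\sigma\sqrt q\ge\sigma q^{1/p}/\sqrt{4\ell}$.

If $j\ge1$, each point of $rK$ is within $rj^{1/2-1/p}$ of its best $j$-sparse approximation. The $j$-sparse vectors in $rB$ have an $r/\sqrt n$-net of size at most $n^j(3\sqrt n)^j\le e^{q/2}$. Thus GC holds whenever $r\le\gamma$ and $2rj^{1/2-1/p}\le\sigma\sqrt q$. This gives $\rho(\varepsilon)\ge c\,\Theta/\sqrt\ell$.

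### C.2 Proof on Proposition 1

**Part 1.** Split $v\in\mathbb R^{d^2}$ into blocks $v_1,\dots,v_d\in\mathbb R^d$. Let $K=\{v:\sum_j|v_j|\le1\}$ and $L=13dB$. Apply the volume argument of C.1 to the block in which the rows of $T$ have the least total squared length. It gives $\rho(\varepsilon)\le C\sqrt d$.

Let $\mathcal S$ be the set of $d$-tuples of positive integers with sum at most $2d$, so that $|\mathcal S|\le4^d$. For $s,s'\in\mathcal S$, let $Z_{s,s'}$ be a centered Gaussian vector whose coordinates are independent, with variance $s_j+s_j'$ in block $j$. Then $\mathbb E|Z_{s,s'}|\le2d$, and Gaussian concentration gives $\Pr[|Z_{s,s'}|>12d]\le e^{-12d}$.

The augmentation picks $(s,s')$ uniformly and adds $Z_{s,s'}$ if that vector lies in $L$. At the input $x'$, the predictor evaluates $f(x'+Z_{s,s'})$ once for each unordered pair, including $s=s'$. Call $s$ *unanimous* if all pairs containing it return the same label. The predictor outputs the label of a unanimous $s$, if there is one.

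Let $v\in dK$ and put $s_j^*=\max\{1,\lceil|v_j|\rceil\}$. Then $s^*\in\mathcal S$ and $\sum_j|v_j|^2/s_j^*\le d$. By Cauchy–Schwarz for the Gaussian likelihood ratio, each query containing $s^*$ is wrong with probability at most
$$(16^d\varepsilon)^{1/2}e^{d/2}+e^{-12d}.$$
A union bound over $4^d$ queries shows that all of them are correct with probability at least $2/3$. In that case $s^*$ is unanimous, and every other unanimous $s$ shares a query with it. Hence $r_m(\varepsilon)\ge d\ge c\sqrt{\log m}\,\rho(\varepsilon)$.

**Part 2.** Train and predict with noise of density $\psi^2$, where $\psi(z)=\prod_i\cos(\pi z_i/2)$ on the cube and $\psi=0$ outside it. The total variation distance between this noise and its shift by $v$ is at most
$$\|\psi-\psi(\cdot-v)\|_2\le\|\partial_v\psi\|_2=\pi|v|/2.$$
So $r_1(\varepsilon)\ge1/5$.

Conversely, suppose that ten translates of $\sqrt q\,TB$ cover $rB$. Projecting onto lines gives $TT^\top\succeq r^2I_n/(100q)$. Then $\mathbb E\|TG\|_\infty\ge cr\sqrt\ell$, so $\rho(\varepsilon)\le C/\sqrt\ell$.

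**Part 3.** Let $R=4\sqrt{\log n}$ and $V=Re_J$, with $J$ uniform on $\{1,\dots,n\}$. The largest coordinate of $V+G$ identifies $J$ with probability tending to one. Fano's inequality gives $I(V;V+G)\ge(1-o(1))\log n$.

Let $X_i=RN_i$, where the $N_i$ are independent Poisson variables of mean $R^{-2}$. Then $\operatorname{Cov}X=I_n$. Given $V+X$, the posterior probability of an index is proportional to the corresponding coordinate. A Poisson variable $N$ of mean $\lambda$ satisfies $\mathbb E(1+N)^{-1}\le1/\lambda$, so Jensen's inequality gives
$$I(V;V+X)=\mathbb E\log\frac{n(1+N_J)}{1+\sum_iN_i}\le\log(1+R^2)=O(\log\log n).\qquad∎$$
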